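\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Comparative Statics of Group Choice with Inside and Outside Social Status}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small
In Hamada (2020), agents who care about status choose one of two groups and then decide whether to make an effort. The main result signs the responses of three equilibrium cutoffs to three cost shifts, each of which enters one indifference condition. We prove all nine signs under the three stability inequalities used in the original proof. We treat the group cutoff as given and the cost shift as unknown, so that the conditions can be solved one at a time. Each proposition then takes a few lines, with no Jacobian and no determinant. The same argument confirms Hamada's conjecture on spillovers among many groups, for stable equilibria with equal weights on inside and outside status.}
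\end{abstract}

\section{Introduction}
A student who barely gets into a selective college impresses people off campus but ranks low among her classmates. At a less selective college the opposite happens. Hamada (2020) models this choice as a signaling game. Three cutoffs describe the equilibrium: one divides the agents between a low and a high group, and one in each group divides those who make an effort from those who do not. The main result, Propositions 2--4 of that paper, says how each cutoff moves when the relative cost of effort in either group, or of entering the high group, goes up. In particular, cheaper effort in the high group draws more types into effort in both groups.

The original proof differentiates four conditional means, applies the implicit function theorem to a system of three equations, and signs ten $3\times3$ determinants. We know of no other proof. It works with the whole system because of feedback: a cost moves one cutoff, that cutoff moves its neighbor, and the neighbor pushes back.

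In this paper we avoid the feedback by asking the inverse question: \emph{which cost supports a given group cutoff?} The two conditions that do not contain the cost determine the two action cutoffs, one after the other. The third condition then gives the cost. Every step is monotone, because the mean type of an interval rises with its endpoints. Inverting one monotone function finishes the proof. The complete argument is in Appendices A and C. It also gives the existence and local uniqueness of the perturbed cutoffs, and the strict signs of the derivatives in the original proof.

Our assumptions and cost shifts are those of the equations in Hamada's proof. The wording of that paper admits two broader readings, and we show that the result is false under each. Its Proposition 1, on existence, uniqueness and stability, is stated without proof and needs qualification. We prove a qualified version, on which the comparative statics of the cutoffs do not depend.

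Our ingredients have precedents. The payoffs come from B\'enabou and Tirole (2006, 2011), and Adriani and Sonderegger (2019) show that truncating the distribution of peers weakens the incentive to signal. Solving a chain of indifference conditions from one cutoff is the method of Crawford and Sobel (1982). Deducing comparative statics from signs alone is the subject of qualitative economics (Bassett, Maybee and Quirk (1968)), and Milgrom and Roberts (1994) compare equilibria by order instead of by derivatives. Hamada also explains each proposition informally by a chain of effects, which starts from the cost and leaves out the feedback. What we add is an order of solving in which the chain is a proof.

Section 2 sets up the model and states the results. Section 3 gives two applications, and Section 4 concludes.

\section{The Model}
We recall the model of Hamada (2020). Throughout, ``increasing'' and ``decreasing'' are meant strictly. A privately known type $\theta\in[0,1]$ has distribution function $F$, mean $\overline\theta$, and a continuous density $f$ that gives positive mass to every nondegenerate interval. An agent picks a group $g\in\{l,h\}$ and then an action $a\in\{0,1\}$, where $a=1$ is effort. Outsiders see only $g$, while members of the group also see $a$. Her payoff is
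\begin{equation}\label{payoff}
v(a,g)-d(a,g,\theta)-c(g,\theta)
+\mu_I\{\mathbb E[\theta|a,g]-\mathbb E[\theta|g]\}
+\mu_O\{\mathbb E[\theta|g]-\overline\theta\},
\end{equation}
where $\mu_I,\mu_O>0$ weigh inside and outside status. The costs $d$ and $c$ are continuously differentiable in $\theta$ with negative derivatives, and so are the relative costs
\[
d_g(\theta)\equiv d(1,g,\theta)-d(0,g,\theta),\qquad
\tilde c(\theta)\equiv c(h,\theta)-c(l,\theta).
\]

Arrange the options $(g,a)$ in the order $(l,0),(l,1),(h,0),(h,1)$. The material gains from the three steps up this ladder are
\begin{align*}
w_l(\theta)&\equiv v(1,l)-v(0,l)-d_l(\theta),\\
w_s(\theta)&\equiv v(0,h)-v(1,l)-d(0,h,\theta)+d(1,l,\theta)-\tilde c(\theta),\\
w_h(\theta)&\equiv v(1,h)-v(0,h)-d_h(\theta).
\end{align*}

\subsection{Equilibrium Analysis}
A \emph{partially-separating equilibrium} is a perfect Bayesian equilibrium in which cutoffs $0<\theta_l<\hat\theta<\theta_h<1$ split the types into four intervals that take the four options in order. We abbreviate
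\[
(x,s,y)\equiv(\theta_l,\hat\theta,\theta_h),\qquad
m(p,q)\equiv\mathbb E[\theta\,|\,p\le\theta\le q],\qquad
\phi(s)\equiv m(s,1)-m(0,s).
\]
Since $f$ is continuous, $m$ is continuously differentiable for $p<q$.

\subsubsection{Optimal action choice}
The gains from effort of type $x$ in group $l$ and of type $y$ in group $h$ are
\begin{align}
L(x,s)&\equiv w_l(x)+\mu_I\{m(x,s)-m(0,x)\},\label{L}\\
H(s,y)&\equiv w_h(y)+\mu_I\{m(y,1)-m(s,y)\}.\label{H}
\end{align}

\subsubsection{Optimal group choice}
Type $s$ compares $(h,0)$ with $(l,1)$. By \eqref{payoff}, her gain from the former is
\begin{equation}\label{S}
S(x,s,y)\equiv w_s(s)+\mu_I\{m(s,y)-m(x,s)\}+(\mu_O-\mu_I)\phi(s).
\end{equation}
Payoffs are continuous in the type, so the cutoff types are indifferent in equilibrium: $L=S=H=0$. We call the equilibrium \emph{stable} if the partial derivatives there satisfy
\begin{equation}\label{stable}
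L_x>0,\qquad S_s>0,\qquad H_y>0.
\end{equation}
These are the inequalities $\sigma^l_l<0$, $\sigma^s_s>0$ and $\sigma^h_h<0$ that Hamada's Appendix C takes from stability.\footnote{There $(\sigma^l,\sigma^s,\sigma^h)=(-L,S,-H)$, except that a different function of $s$ alone is printed in place of $w_s$. Our proof of Propositions 2--4 never uses the form of $w_s$, so it covers both versions.}

A \emph{regular box} is a product $N$ of three open intervals, contained in $\{0<x<s<y<1\}$, on which $L$ is increasing in $x$, $S$ in $s$, and $H$ in $y$. The derivatives in \eqref{stable} are continuous, so \emph{every stable equilibrium lies in a regular box}.

\begin{prop}[Existence, Uniqueness and Stability]\label{p1}\leavevmode
\begin{itemize}
\item[$(a)$] If $w_s$ is increasing, every solution of $L=S=H=0$ with $0<x<s<y<1$ is a partially-separating equilibrium.
\item[$(b)$] Given $f,\mu_I,\mu_O$, any triple $0<x<s<y<1$ is a stable equilibrium for suitable $v,d,c$.
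\item[$(c)$] A regular box contains at most one equilibrium.
\item[$(d)$] A stable equilibrium with $f>0$ at its cutoffs is locally asymptotically stable under the adjustment process $(\dot x,\dot s,\dot y)=-(L,S,H)$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix B, which also shows that existence for all parameters and global uniqueness both fail.
\end{proof}

\subsection{Comparative Statics}
Add constants $\alpha$, $\beta$ and $\gamma$ to $d_h$, $d_l$ and $\tilde c$, respectively, holding fixed the costs $d(0,h,\cdot)$ and $d(1,l,\cdot)$ that appear in $w_s$. The cutoffs must now solve
\begin{equation}\label{system}
L(x,s)=\beta,\qquad S(x,s,y)=\gamma,\qquad H(s,y)=\alpha.
\end{equation}
This is the system in Hamada's proof, and, as there, the results concern its solutions. Every partially-separating equilibrium is a solution, and Proposition \ref{p1}$(a)$ gives the converse when $w_s$ is increasing.

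In Propositions \ref{p2}--\ref{p4}, we fix an equilibrium in a regular box $N$, for example any stable equilibrium. One shift varies and the other two are zero. Each proposition includes the following two claims.
\begin{itemize}
\item The values of the shift for which \eqref{system} has a solution in $N$ form an open interval around $0$. On this whole interval the solution in $N$ is unique, is continuous, and moves as stated.
\item If the equilibrium is stable and $f>0$ at its cutoffs, the cutoffs have nonzero derivatives with respect to the shift at $0$, with the stated signs.
\end{itemize}

\begin{prop}[Comparative Statics 1]\label{p2}
As the shift $\alpha$ in $d_h$ rises, $(i)$ $\hat\theta$ falls, $(ii)$ $\theta_h$ rises, and $(iii)$ $\theta_l$ rises.
\end{prop}
\begin{proof}See Appendix C.\end{proof}

Cheaper effort in the high group therefore widens both $[\theta_l,\hat\theta]$ and $[\theta_h,1]$, the two intervals of types who make an effort.

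\begin{prop}[Comparative Statics 2]\label{p3}
As the shift $\beta$ in $d_l$ rises, $(i)$ $\hat\theta$ rises, $(ii)$ $\theta_h$ rises, and $(iii)$ $\theta_l$ rises.
\end{prop}
\begin{proof}See Appendix C.\end{proof}

Here effort in the low group becomes a more exclusive signal, and it attracts the weakest members of the high group.

\begin{prop}[Comparative Statics 3]\label{p4}
As the shift $\gamma$ in $\tilde c$ rises, $(i)$ $\hat\theta$ rises, $(ii)$ $\theta_h$ rises, and $(iii)$ $\theta_l$ falls.
\end{prop}
\begin{proof}See Appendix C.\end{proof}

The agents who switch groups improve the reputation of the pool they join and of the pool they leave.

One point about stability needs care. The condition on the group cutoff printed in Hamada's Proposition 1 can be read as a total derivative, in which $x$ and $y$ adjust to $s$. That is weaker than the inequality $S_s>0$ used in Hamada's proof. Appendix D shows that under this reading, with $f>0$ at the cutoffs, seven of the nine signs still hold, while \ref{p2}$(ii)$ and \ref{p3}$(iii)$ can fail.

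\section{Applications}
\subsection{Many Tiers of Colleges}
Hamada's concluding section conjectures that, with more groups, encouraging effort at the top spills over to every lower group. We prove this when $\mu_I=\mu_O=\mu$, in which case the status terms in \eqref{payoff} add up to $\mu\{\mathbb E[\theta|a,g]-\overline\theta\}$.

Take $n\ge2$ groups. Let cutoffs $0=t_0<t_1<\dots<t_{2n}=1$ assign types to the options $(1,0),(1,1),\dots,(n,0),(n,1)$ in order, and let $w_i$ be the material gain from the $i$th step. If the cost of effort in group $n$ goes up by $\alpha$, the indifference conditions are $G_1=\dots=G_{2n-2}=0$ and $G_{2n-1}=\alpha$, where
\[
G_i\equiv w_i(t_i)+\mu\{m(t_i,t_{i+1})-m(t_{i-1},t_i)\}.
\]

\begin{prop}[Spillover to All Lower Groups]\label{p5}
Let $\mu_I=\mu_O$, and fix an equilibrium of this form that is stable, in the sense that $\partial G_i/\partial t_i>0$ for every $i$. For $\alpha$ near $0$ the indifference conditions have a unique nearby solution. As $\alpha$ rises, the action cutoffs $t_1,t_3,\dots,t_{2n-1}$ rise and the group cutoffs $t_2,t_4,\dots,t_{2n-2}$ fall.
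\end{prop}
\begin{proof}See Appendix D.\end{proof}

Thus a small subsidy to effort in the top tier widens the interval $[t_{2j-1},t_{2j}]$ of hard-working students in every tier $j$.

\subsection{Punishment in the Low Group}
Hamada also interprets $a=1$ as a crime and a rise in $d_l$ as a harsher punishment. Proposition \ref{p3} does not apply directly to this policy. The shift $\beta$ in \eqref{system} holds $d(1,l,\cdot)$ fixed, so it is a reward for $a=0$. A penalty $\tau$ on $a=1$ is also paid by type $\hat\theta$ if she stays in group $l$, so it amounts to $(\beta,\gamma)=(\tau,-\tau)$.

The difference matters. Let $f$ be uniform and let the equilibrium be stable. Then $L_x=|d_l'(\theta_l)|$ and $S_x=-\mu_I/2$. By \eqref{total} in Appendix D, the derivatives of $\hat\theta$ and $\theta_h$ in $\tau$ both have the sign of $\mu_I/2-|d_l'(\theta_l)|$. If $|d_l'(\theta_l)|>\mu_I/2$, a penalty therefore reverses conclusions $(i)$ and $(ii)$ of Proposition \ref{p3}.

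\section{Conclusion}
The nine signs rest on stability and on the fact that the mean type of an interval rises with its endpoints. Once the group cutoff is the independent variable, no simultaneous equations remain. With more than two groups and $\mu_I\ne\mu_O$, the condition at a group cutoff also contains the neighboring group cutoffs, and we leave that case open.

\section*{Appendix A: Preliminary}
We use two standard facts and include their proofs.

\begin{lemm}\label{mean}
$m(p,q)$ is increasing in $p$ and in $q$.
\end{lemm}
\begin{proof}
For $p<q<r$ we have $m(p,q)<q<m(q,r)$, and $m(p,r)$ is an average of these two means with positive weights. Hence $m(p,q)<m(p,r)<m(q,r)$.
\end{proof}

\begin{lemm}\label{root}
Let $K(t,s)$ be continuous on a product of open intervals, increasing or decreasing in each variable, and zero somewhere. Then its zero set is the graph of a continuous function $t(s)$ on an open interval. This function is decreasing if $K$ moves in the same direction in both variables, and increasing otherwise.
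\end{lemm}
\begin{proof}
Changing the signs of $K$ and $s$ if needed, let $K$ be increasing in both variables. Each $s$ has at most one root $t(s)$. If $s_1<s_2$ have roots, then $K(t(s_2),s)<0<K(t(s_1),s)$ for $s_1<s<s_2$. So $t(s_2)<t(s_1)$, and every such $s$ has a root. If $s$ has a root and $\varepsilon>0$ is small, then $K(t(s)-\varepsilon,s')<0<K(t(s)+\varepsilon,s')$ at $s'=s$, and hence for $s'$ near $s$. So the domain is open and $t$ is continuous.
\end{proof}

On a regular box, \eqref{L}--\eqref{S} have the following directions of monotonicity:
\begin{equation}\label{signs}
L(\overset{+}{x},\overset{+}{s}),\qquad
S(\overset{-}{x},\overset{+}{s},\overset{+}{y}),\qquad
H(\overset{-}{s},\overset{+}{y}).
\end{equation}
Three of these signs define a regular box. In each of the other four, the variable enters through a single term $\pm\mu_I m$, and Lemma \ref{mean} applies.

For the claims about derivatives only, we also differentiate $\int_p^q(\theta-m(p,q))f(\theta)\,d\theta=0$ to get
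\begin{equation}\label{dm}
\frac{\partial m}{\partial p}=\frac{f(p)(m-p)}{F(q)-F(p)},\qquad
\frac{\partial m}{\partial q}=\frac{f(q)(q-m)}{F(q)-F(p)}.
\end{equation}
So at a stable equilibrium with $f>0$ at the cutoffs, every sign in \eqref{signs} is that of a nonzero partial derivative.

\section*{Appendix B: Proof of Proposition 1}
\begin{proof}
$(a)$ All four options are used, so Bayes' rule fixes the beliefs. Since $L=S=H=0$, type $\theta$ gains $w_l(\theta)-w_l(x)$, $w_s(\theta)-w_s(s)$ and $w_h(\theta)-w_h(y)$ from the three steps. Each $w$ is increasing, so a step is profitable exactly when $\theta$ exceeds its cutoff. Her payoff along the ladder therefore peaks at her assigned option. After a deviation to the other group, let her take her best action there.

$(b)$ Any continuously differentiable $w_l,w_s,w_h$ with positive derivatives arise in the model. Indeed, for a large constant $M$, take $v=0$ and
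\begin{gather*}
d(0,g,\theta)=c(l,\theta)=M-\theta,\qquad d(1,g,\theta)=M-\theta-w_g(\theta),\\
c(h,\theta)=M-\theta-w_l(\theta)-w_s(\theta).
\end{gather*}
Choose their values at the cutoffs so that $L=S=H=0$, and their slopes large enough for \eqref{stable}. Then apply $(a)$.

$(c)$ Let $(x,s,y)$ and $(x',s',y')$ be equilibria in the box. If $s<s'$, then $L=H=0$ and \eqref{signs} give $x>x'$ and $y<y'$, so $S$ cannot vanish at both points. By symmetry $s=s'$, and then $L=H=0$ gives $x=x'$ and $y=y'$.

$(d)$ This is a case of sign stability (Quirk and Ruppert (1965)), and we check it directly. The weights $k_1=-S_x/L_s$ and $k_3=-S_y/H_s$ are positive. Along the linearized process, the form $k_1\xi_1^2+\xi_2^2+k_3\xi_3^2$ in the deviation $\xi\neq0$ has time derivative $-2(k_1L_x\xi_1^2+S_s\xi_2^2+k_3H_y\xi_3^2)<0$. So the linearization is asymptotically stable, and hence the equilibrium is locally asymptotically stable.
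\end{proof}

\noindent\emph{Existence can fail.} If $v(1,h)$ is so large that $w_h>0$ everywhere, then $H>0$ everywhere, and there is no partially-separating equilibrium.

\medskip
\noindent\emph{Global uniqueness can fail.} Let $f(\theta)=2\theta$. Then $\phi(s)=2/(3+3s)$, and $L=H=0$ reads
\[
w_l(x)=-\frac{2\mu_I}{3}\,\frac{s^2}{x+s},\qquad
w_h(y)=\frac{2\mu_I}{3}\Bigl(\frac{s^2}{s+y}-\frac1{1+y}\Bigr).
\]
The first right side is increasing in $x$ and decreasing in $s$. The second is increasing in $s$ and in $y$. Take two triples with $0<x'<x<s<s'<y<y'<1$. The values required to make both of them solutions satisfy $w_l(x')<w_l(x)$ and $w_h(y)<w_h(y')$. Since $\phi$ is decreasing, the values required by $S=0$ satisfy $w_s(s)<w_s(s')$ once $\mu_O$ is large. Interpolate each pair by a smooth function with positive derivative, steep enough at both points for \eqref{stable}. As in $(b)$, both triples are stable equilibria of one game. No option is off the path, so the D1 refinement of Cho and Kreps (1987) removes neither.

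\section*{Appendix C: Proof of Propositions 2, 3, 4}
We work in $N$ and read all directions from \eqref{signs}. Each equation is solved by Lemma \ref{root}, with the given equilibrium supplying the required zero.

\begin{proof}[Proof of Proposition \ref{p2}]
The equation $L=0$ gives a decreasing function $x(s)$. Then $S(x(s),s,y)$ is increasing in both $s$ and $y$, so $S=0$ gives a decreasing function $y(s)$. Hence $\alpha=H(s,y(s))$ is decreasing in $s$. Inverting, a higher $\alpha$ means a lower $s$, and so a higher $x$ and a higher $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
The equation $H=0$ gives an increasing function $y(s)$. Then $S(x,s,y(s))$ is decreasing in $x$ and increasing in $s$, so $S=0$ gives an increasing function $x(s)$. Hence $\beta=L(x(s),s)$ is increasing in $s$. Inverting, a higher $\beta$ means higher $s$, $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
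The equations $L=0$ and $H=0$ give a decreasing $x(s)$ and an increasing $y(s)$. Hence $\gamma=S(x(s),s,y(s))$ is increasing in $s$. Inverting, a higher $\gamma$ means a higher $s$, a lower $x$ and a higher $y$.
\end{proof}

The two claims common to the three propositions follow from the same steps. In each case the curve $(x(s),s,y(s))$ consists of all solutions in $N$ of the two unshifted equations. The shift is a continuous, strictly monotone function of $s$ on an open interval, so it has a continuous inverse on an open interval around $0$. This is the first claim.

Under the hypotheses of the second claim, the signs in \eqref{signs} are those of nonzero derivatives, by \eqref{stable} and \eqref{dm}. Each substitution above adds derivatives of one sign, and each root has derivative $-K_s/K_t\ne0$ by the implicit function theorem for one equation. So $x$, $y$ and the shift all have nonzero derivatives in $s$, and inverting gives the second claim. \qed

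\section*{Appendix D: Further Results}
\begin{proof}[Proof of Proposition \ref{p5}]
Work in a box around the equilibrium on which each $G_i$ is increasing in $t_i$. By Lemma \ref{mean}, $G_i$ is decreasing in $t_{i-1}$ and increasing in $t_{i+1}$. Take $t_1$ as the independent variable. By Lemma \ref{root}, $G_1=0$ makes $t_2$ decreasing in $t_1$. If $t_{i-1}$ and $t_i$ move in opposite directions, both push $G_i$ in the direction of $t_i$, so $G_i=0$ makes $t_{i+1}$ move against $t_i$. By induction, $t_1,t_3,\dots,t_{2n-1}$ are increasing in $t_1$ and $t_2,t_4,\dots,t_{2n-2}$ are decreasing. Hence $\alpha=G_{2n-1}$ is continuous and increasing in $t_1$, and we invert as before.
\end{proof}

\noindent\emph{The weaker reading of stability.} Consider a two-group equilibrium with $f>0$ at its cutoffs and $L_x,H_y>0$. By \eqref{dm}, both $P\equiv-S_xL_s/L_x$ and $Q\equiv-S_yH_s/H_y$ are positive. The total derivative of $S$ in $s$ along $L=H=0$ is $D\equiv S_s+P+Q$. Assume only $D>0$, which \eqref{stable} implies. Solving \eqref{system} locally for $x$, for $y$ and then for $s$ gives
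\begin{equation}\label{total}
dx=\frac{d\beta-L_s\,ds}{L_x},\qquad
dy=\frac{d\alpha-H_s\,ds}{H_y},\qquad
D\,ds=d\gamma-\frac{S_x}{L_x}\,d\beta-\frac{S_y}{H_y}\,d\alpha.
\end{equation}
Since $L_s,S_y>0$ and $S_x,H_s<0$, this yields all the signs in Propositions \ref{p2}--\ref{p4} except \ref{p2}$(ii)$ and \ref{p3}$(iii)$. For these two it gives
\[
\frac{\partial y}{\partial\alpha}=\frac{S_s+P}{DH_y},\qquad
\frac{\partial x}{\partial\beta}=\frac{S_s+Q}{DL_x}.
\]
Both are negative if $-(P+Q)<S_s<-\max\{P,Q\}$.

This case occurs. Take $f(\theta)=2\theta$ and an equilibrium built as in Proposition \ref{p1}$(b)$. Let $\mu_O$ and the slope of an affine $w_s$ range over the positive numbers, adjusting the level of $w_s$ to keep $S=0$. The triple remains an equilibrium, and $L_x,H_y,P,Q$ do not change. But $S_s$ equals $w_s'(s)+\mu_O\phi'(s)$ plus a constant, and $\phi'<0$, so $S_s$ takes every real value.

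\section*{References}
\begin{description}
\item Adriani, F. and S. Sonderegger. 2019. ``A Theory of Esteem Based Peer Pressure.'' {\it Games and Economic Behavior}, 115: 314--335.
\item Bassett, L., J. Maybee and J. Quirk. 1968. ``Qualitative Economics and the Scope of the Correspondence Principle.'' {\it Econometrica}, 36: 544--563.
\item B\'enabou, R. and J. Tirole. 2006. ``Incentives and Prosocial Behavior.'' {\it American Economic Review}, 96: 1652--1678.
\item B\'enabou, R. and J. Tirole. 2011. ``Laws and Norms.'' NBER Working Paper No.~17579.
\item Cho, I.-K. and D. M. Kreps. 1987. ``Signaling Games and Stable Equilibria.'' {\it Quarterly Journal of Economics}, 102: 179--221.
\item Crawford, V. P. and J. Sobel. 1982. ``Strategic Information Transmission.'' {\it Econometrica}, 50: 1431--1451.
\item Hamada, T. 2020. ``Implications of the Tradeoff between Inside and Outside Social Status in Group Choice.'' arXiv:2008.10145.
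\item Milgrom, P. and J. Roberts. 1994. ``Comparing Equilibria.'' {\it American Economic Review}, 84: 441--459.
\item Quirk, J. and R. Ruppert. 1965. ``Qualitative Economics and the Stability of Equilibrium.'' {\it Review of Economic Studies}, 32: 311--326.
\end{description}

\end{document}
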